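# The price of one prior: sharp detection limits for simultaneous Bayesian-frequentist hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding posterior odds defines a closed testing procedure, so Bayesian tests of groups of variables can be calibrated to control the frequentist familywise error rate (FWER) in the strong sense. We determine what this costs in power, optimizing over all priors and thresholds. Consider normal linear regression with $n$ observations, $\nu\le n/2$ independent standard Gaussian covariates, and at most $k\le\nu^{1-\kappa}$ non-zero coefficients, where $\kappa>0$ is fixed. The smallest effect that an FWER-controlling Bayesian test can be guaranteed to detect has order

$$\sqrt{\frac{\log\nu}{n}}+\frac{k\log\nu}{n},$$

whereas Bonferroni correction needs only the first term. Bayesian and frequentist testing can therefore be reconciled at the optimal rate if and only if $k=O(\sqrt{n/\log\nu})$. Below the limit, the worst-case power of every Bayesian test is asymptotically no greater than its FWER, even with a design-dependent prior and a separately calibrated threshold for each hypothesis. The Doublethink prior attains the limit once its threshold is raised, with finite-sample error control and no minimum effect size assumption. Without sparsity, and with $n=2\nu$, no Bayesian test improves on Scheffé's method by more than logarithmic factors.

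*Keywords*: Bayesian model averaging, closed testing procedure, familywise error rate, minimax lower bound, posterior odds, variable selection

## 1. Introduction

A Bayesian regression answers every question about groups of variables from one posterior distribution. It is tempting to keep those answers and choose the significance threshold so that they also carry a frequentist guarantee. Fryer, Arning and Wilson (2023) gave this programme a general foundation. They showed that a posterior odds test is a closed testing procedure (CTP; Marcus, Peritz and Gabriel, 1976), and derived a large-sample conversion from model-averaged posterior odds to FWER-adjusted $p$-values. Their method, Doublethink, has since been applied in UK Biobank (Arning, Fryer and Wilson, 2026).

The conversion holds pointwise in the parameters. In a two-variable model, its authors found inflation that persists at every sample size, and obtained uniform convergence under a minimum effect size assumption. They suggested grouping correlated variables or changing the hyperparameters. This leaves a basic question: is there *any* prior, with *any* calibration, whose posterior odds control the FWER uniformly and retain the power of a classical procedure?

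Earlier work gives reasons for both optimism and doubt. Priors can reproduce or replace multiplicity corrections (Westfall, Johnson and Utts, 1997; Scott and Berger, 2010). For at most one signal, Chang and Berger (2016) argued that Bayesian tests deliver frequentist control without sacrificing power. Sparse posteriors select the true model when all non-zero effects are large enough (Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and Jordan, 2016). On the other hand, the false confidence theorem (Balch, Martin and Ferson, 2019) shows that a posterior cannot be calibrated for all measurable hypotheses, although it does not settle the matter for variable selection. Lin and Tokdar (2026) optimized joint control of frequentist and posterior false discovery rates for independent tests, and found numerically that merely adjusting a posterior threshold can lose power. We know of no earlier determination of the best power available over all priors under strong FWER control.

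Here we find that limit, up to constants, for sparse regression with independent Gaussian covariates (Theorem 4). The extra term $k\log\nu/n$ also appears in the minimax length of high-dimensional confidence intervals (Cai and Guo, 2017), and a related $k^2$ sample requirement arises in adaptive sup-norm recovery (Chen, Li, Tian and Zhu, 2026). Those barriers apply to every method. In our setting ordinary least squares avoids the term, so it is a cost of testing by posterior odds. We first isolate the property responsible, then prove the lower bound and show that the Doublethink prior attains it. Finally, we examine what happens when a conventional threshold is retained.

## 2. Bayesian closed tests rank hypotheses by their own sufficient statistics

**Definition 1 (Regression problem).** We observe $y=X\beta+\varepsilon$, where $X$ is a known $n\times\nu$ matrix with columns $x_j$ and $\varepsilon\sim\mathcal N(0,I_n)$. Write $\Sigma=X^TX$ and $t=X^Ty$. We call the design *regular* if $n\ge2\nu\ge4$ and all eigenvalues of $\Sigma$ lie in $[1/16,4]$. Least squares standard errors then lie in $[1/2,4]$, so $\beta$ is measured on the scale of $z$-scores. Effects of unit-variance covariates correspond to $\beta/\sqrt n$.

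For a proper subset $v$ of $[\nu]=\{1,\dots,\nu\}$, the null hypothesis $\omega_v$ states that $\beta_j=0$ for all $j\notin v$. Thus $\omega_\emptyset$ is the grand null. We abbreviate $[\nu]\setminus\{j\}$ to $-j$, so that $\omega_{-j}$ states $\beta_j=0$. The projection onto the columns in $s$ is $P_s$, and $P=P_{[\nu]}$.

**Definition 2 (Familywise error rate and power).** A procedure $\phi=(\phi_v)$ rejects $\omega_v$ when $\phi_v(y)=1$. With $\|\beta\|_0$ the number of non-zero coefficients, define

$$\mathrm{FWER}(k)=\sup_{\|\beta\|_0\le k}\Pr\nolimits_\beta(\phi\text{ rejects some true }\omega_v),$$

$$\mathrm{Power}(k,b)=\inf\{\Pr\nolimits_\beta(\phi_{-j}=1):\ j\in[\nu],\ \|\beta\|_0\le k,\ |\beta_j|\ge b\}.$$

Both are computed for the given $X$. The usual strong-sense FWER is $\mathrm{FWER}(\nu)$.

**Example 1 (Bonferroni correction).** Let $z_j$ be the $z$-score of variable $j$ in the full least squares fit, and let $\Lambda=\log(2\nu/\alpha)$. Reject $\omega_v$ if $|z_j|\ge\sqrt{2\Lambda}$ for some $j\notin v$. On a regular design, a union bound gives $\mathrm{FWER}(\nu)\le\alpha$ and $\mathrm{Power}(\nu,8\sqrt{2\Lambda})\ge1-\alpha$.

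We allow the Bayesian competitor considerable freedom.

**Definition 3 (Bayesian CTP).** Let $\Pi$ be any prior on $\beta$ and the error variance. It may depend on $X$ and $k$, and may fix the variance at its true value. Let $M_v(y)$ be the integral of the likelihood against $\Pi$ over $\omega_v$, and $M(y)$ the integral over all parameters. Improper priors are allowed if $0<M<\infty$. The posterior odds against $\omega_v$ satisfy

$$1+\mathrm{PO}_v=M/M_v .$$

The local test rejects $\omega_v$ when

$$1+\mathrm{PO}_v\ \ge\ \gamma_v(t_v,\|y\|^2)\,\gamma(y),\tag{1}$$

where $\gamma_v$ and $\gamma$ are arbitrary positive measurable functions. The *Bayesian CTP* rejects $\omega_v$ when the local tests reject $\omega_s$ for every $s\subseteq v$.

Setting the right side of (1) to $1+\tau$ gives the test $\mathrm{PO}_v\ge\tau$ of Fryer et al., which is already closed. The factors $\gamma_v$ allow a different threshold for each hypothesis, including exact calibration conditional on its sufficient statistic. The factor $\gamma$ allows a common threshold estimated from all the data.

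**Lemma 1 (Every Bayesian CTP is ranked).** Call a procedure *ranked* if

$$\phi_v(y)=\mathbb I\{F_v(t_v,\|y\|^2)\le G(y)\}$$

for measurable functions $G$ and $F_v$, with $F_s\le F_v$ whenever $s\subseteq v$. Every Bayesian CTP is ranked.

*Proof.* On $\omega_v$ the likelihood depends on the data only through $(t_v,\|y\|^2)$, and hence so does $M_v$. Take $F_v=\max_{s\subseteq v}\gamma_sM_s$ and $G=M/\gamma$. ∎

The cutoff $G$ can use all the data, but the order of two hypotheses is decided by their own sufficient statistics. This is a form of independence of irrelevant alternatives, and it is the only property of posterior odds used in the next two sections.

## 3. A ranked procedure cannot tell rival explanations apart

We construct several rival explanations of the data. Each has one large coefficient, on a variable we call its hub, masked by many modest coefficients. When one rival is true, the noise among the remaining variables contains subsets that imitate all the others. Exposing the imitations requires looking at variables outside every rival, which the ranking cannot do.

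**Definition 4 (Rival explanations).** Choose $r\ge2$ distinct *hubs* $a_1,\dots,a_r\in[\nu]$ and disjoint *pools* $W_1,\dots,W_r\subseteq[\nu]$ containing no hubs. Choose $p\in(0,1)$ and $u\in\mathbb R^\nu$ with $u_{a_i}=0$ for all $i$. Form $A_i$ by retaining each member of $W_i$ independently with probability $p$, and put $S_i=A_i\cup\{a_i\}$. Rival $i$ is the random vector $\beta^i$ that vanishes outside $S_i$ and satisfies

$$(\Sigma\beta^i)_j=u_j,\qquad j\in S_i .$$

Let $f_{\mathcal N}$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$\eta(d)=\int\big(p\,f_{\mathcal N}(x-d)-f_{\mathcal N}(x)\big)_+\,dx\ \le\ \bar\Phi\left(\frac{\log(1/p)}{|d|}-\frac{|d|}{2}\right).\tag{2}$$

The bound is the $\mathcal N(d,1)$ probability of the set where the integrand is positive.

**Theorem 1 (Finite-sample bound on the power of every ranked procedure).** Take a regular design, rivals as in Definition 4, $b>0$, and a bounded interval $J$ of length $|J|$. Define the following function of $A_i$:

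$$
\begin{aligned}
\Delta_i={}&\sum_{l\ne i}\sum_{j\in W_l}\eta\big(4u_j-4(\Sigma\beta^i)_j\big)
+2\Big(\sum_{l\ne i}(\Sigma\beta^i)_{a_l}^2\Big)^{1/2}\\
&+\Pr\nolimits_{\beta^i}(\|Py\|^2\notin J)+\mathbb I\big(|S_i|>k\text{ or }|\beta^i_{a_i}|<b\big).
\end{aligned}\tag{3}
$$

Every ranked procedure satisfies

$$\mathrm{Power}(k,b)\le\mathrm{FWER}(k)+\frac1r\left(1+\frac{|J|}{\sqrt{n-\nu}}\right)+\frac1r\sum_{i=1}^r\mathbb E\min(1,\Delta_i).\tag{4}$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Weak correlations limit power at every sample size).** Let the design consist of $r\ge2$ mutually orthogonal blocks. Each contains $N$ orthonormal columns and a unit-length hub having inner product $\rho/\sqrt N$ with each of them, where $0<\rho\le1/2$. Thus $\nu=r(N+1)$ and the eigenvalues of $\Sigma$ lie in $[1-\rho,1+\rho]$. For every $n\ge2\nu$, every Bayesian CTP satisfies

$$\mathrm{Power}\left(\nu,\ \frac{\rho}{64}\sqrt{\frac{N}{\log\nu}}\right)\le\mathrm{FWER}(\nu)+\frac6{\sqrt r}+e^{-N/8}.$$

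*Proof.* Use the non-hub columns of each block as its pool, with $p=1/2$ and $u_j=u_0=1/(16\sqrt{\log\nu})$. Solving for $\beta^i$ gives

$$\beta^i_{a_i}=-\frac{\rho u_0|A_i|/\sqrt N}{1-\rho^2|A_i|/N},\qquad\|X\beta^i\|^2=\frac{u_0^2|A_i|}{1-\rho^2|A_i|/N}.$$

The vector $\Sigma\beta^i$ vanishes outside block $i$. Hence the second term of (3) is zero, and the first is at most $\nu\bar\Phi(2\sqrt{\log\nu})\le1/\nu$. The last is zero unless $|A_i|<N/4$, which has probability at most $e^{-N/8}$.

Jointly over $A_i$ and the noise, $\|Py\|^2$ has variance $2\nu+4\mathbb E\|X\beta^i\|^2+\mathrm{Var}\|X\beta^i\|^2\le3\nu$. Centre $J$ at its mean, with half-width $\sqrt{r\nu}$. The third term then has expectation at most $3/r$. Apply (4), noting that $4/r+2/\sqrt r+1/\nu\le6/\sqrt r$. ∎

For large fixed $r$, effects of order $\rho\sqrt{\nu/\log\nu}$ standard errors can thus be missed, although the design is nearly orthogonal and all pairwise correlations tend to zero as $N$ grows.

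## 4. No prior escapes the loss, even with independent covariates

The correlations in Corollary 1 were arranged deliberately. We now show that chance correlations suffice.

**Definition 5 (Independent Gaussian covariates).** The entries of $X$ are independent $\mathcal N(0,1/n)$ variables. We consider sequences $(n,\nu,k)$ with $\nu\to\infty$ and $n\ge2\nu$. Error rates and power remain conditional on $X$.

**Theorem 2 (Lower bound for all priors and thresholds).** Under Definition 5, suppose $1\le k\le\nu/\log\nu$, and set

$$b_1=\tfrac12\sqrt{\log\nu},\qquad b_2=\frac{k\,\{\log(\nu/k)\}^{3/2}}{1200\sqrt{n\log\nu}} .$$

There is a quantity $\epsilon(X)$, tending to zero in probability, such that every ranked procedure, and hence every Bayesian CTP, satisfies

$$\mathrm{Power}\big(k,\max(b_1,b_2)\big)\le\mathrm{FWER}(k)+\epsilon(X).$$

*Proof.* By Theorem 1, with each pool formed from variables that happen to correlate with its hub. See Appendix C. ∎

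Because $\epsilon(X)$ does not depend on the procedure, the prior may be chosen after inspecting the design.

**Remark 1 (Model confidence sets and empirical Bayes).** Suppose we retain all models whose posterior probability or information criterion passes a data-dependent cutoff, and reject $\omega_v$ when no retained model lies within $v$. This procedure is ranked, so Theorem 2 applies. If the data also choose among $B$ ranked procedures, for example through a grid of hyperparameters, the second term on the right of (4) is multiplied by $B$ (Appendix B, Step 5). When $b_2>b_1$, that term is $O((\nu/k)^{-1/8})$, so Theorem 2 persists for $B=o((\nu/k)^{1/8})$.

## 5. The Doublethink prior attains the limit at a raised threshold

**Definition 6 (Doublethink prior with known variance).** Following Fryer et al., include each variable independently with prior odds $\mu$. Given the included set $s$, use Zellner's (1986) prior $\beta_s\sim\mathcal N(0,(n/h)\Sigma_{ss}^{-1})$, with $0<h\le n$. Put $\xi=h/(n+h)$ and $L=-\log(\mu\sqrt\xi)$. The posterior probability of model $s$ is proportional to

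$$w_s=\exp\{-L|s|+(1-\xi)\|P_sy\|^2/2\}.\tag{5}$$

We measure departure from orthogonality by the largest operator norm

$$\delta_k=\max\{\|(\Sigma-I)_{T,T'}\|:\ |T|,|T'|\le k\}.$$

**Theorem 3 (Finite-sample control without a minimum effect size).** There are universal constants $C_1,C_2$ with the following property. Take a regular design, $1\le k\le\nu$, $0<\alpha\le1/2$, and the Doublethink prior with $L\ge130\log(2\nu/\alpha)$. Reject $\omega_v$ when

$$\mathrm{PO}_v\ge\tau:=4\exp(C_1\delta_k^2kL).$$

For every $\beta$ with $\|\beta\|_0\le k$, with probability at least $1-\alpha$, no true hypothesis is rejected and $\omega_{-j}$ is rejected for every $j$ with

$$|\beta_j|\ge C_2\sqrt L\,(1+\delta_k\sqrt k).$$

*Proof.* By comparing the weights of nested models, in the manner of Yang et al. (2016). See Appendix D. ∎

As a posterior odds test, this procedure also controls the Bayesian false discovery rate at level $1/(1+\tau)$. Combining the bounds gives our main result.

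**Theorem 4 (Detection limit of simultaneous Bayesian-frequentist testing).** Fix $0<\alpha<\pi<1$ and $0<\kappa<1$. Let $b_{\rm Bayes}(k)$ be the infimum of those $b$ for which some Bayesian CTP has $\mathrm{FWER}(k)\le\alpha$ and $\mathrm{Power}(k,b)\ge\pi$. Define $b_{\rm all}(k)$ likewise over all procedures. Under Definition 5, the following hold with probability tending to one, with implied constants depending at most on $\kappa$.

(a) For any $1\le k\le\nu$, we have $b_{\rm all}(k)\asymp\sqrt{\log\nu}$.

(b) If $k\le\nu^{1-\kappa}$, then

$$b_{\rm Bayes}(k)\asymp\sqrt{\log\nu}+\frac{k\log\nu}{\sqrt n}.$$

(c) With no sparsity restriction,

$$\sqrt{\log\nu}+\frac{\nu}{\sqrt n\,(\log\nu)^{3/2}}\ \lesssim\ b_{\rm Bayes}(\nu)\ \lesssim\ \sqrt{\log\nu}+\frac{\nu\log\nu}{\sqrt n}.$$

*Proof.* With probability tending to one, the design is regular and $\delta_k\lesssim\sqrt{k\log\nu/n}$ (Appendix A). Part (a) follows from Example 1 and Step 1 of Appendix C, which applies to all procedures.

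For the upper bounds in (b) and (c), apply Theorem 3 at level $1/\nu$, choosing $\mu$ so that $L=130\log(2\nu^2)$. The lower bound in (b) is Theorem 2, since $\log(\nu/k)\ge\kappa\log\nu$. For (c), note that $b_{\rm Bayes}$ is non-decreasing in $k$, and apply Theorem 2 at $k=\lfloor\nu/\log\nu\rfloor$. ∎

In the range of (b), Bayesian testing is rate-optimal exactly when $k=O(\sqrt{n/\log\nu})$. For unrestricted strong-sense control, the transition occurs at $\nu=n^{1/2+o(1)}$. When $n=2\nu$, part (c) gives $b_{\rm Bayes}(\nu)=\nu^{1/2+o(1)}$. Scheffé's (1953) method achieves order $\sqrt\nu$ while protecting every linear combination of the coefficients.

## 6. At a conventional threshold, even a single large effect yields bounded evidence

The threshold in Theorem 3 can be very large, and the difficult alternatives in Theorem 2 involve many variables. One might hope to keep a familiar threshold, repair the prior, and at least perform well on simple alternatives. The next result limits that approach.

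**Theorem 5 (Bounded posterior odds at a single large effect).** Under Definition 5, suppose $k\to\infty$ and $k\le\nu/\log\nu$. There is a quantity $\epsilon'(X)$, tending to zero in probability, with the following property. For any prior fixing the error variance at one and any constant threshold $\tau>0$, there exists $b\ge b_2$ such that, at $\beta=(b,0,\dots,0)^T$,

$$\Pr\nolimits_\beta\big\{\mathrm{PO}_v<(1+\tau)^3\text{ for all }v\big\}\ \ge\ 1-3\,\mathrm{FWER}(k)-\epsilon'(X).$$

*Proof.* See Appendix E. ∎

For example, suppose a prior controls the FWER at 0.01 with $\tau=9$, and $b_2\to\infty$. Then there is a single effect, with diverging $z$-score, for which the odds against even the grand null stay below 1000 with probability at least $0.97-o(1)$.

Conversely, suppose the log odds against the grand null exceed $cb^2$ with probability tending to one, uniformly over single effects $b\ge b_2$. Control at any fixed level below $1/3$ then forces $\log(1+\tau)\ge cb_2^2/3$. For $k\le\nu^{1-\kappa}$ this has order $k^2(\log\nu)^2/n$, matching the growth of the threshold used in Theorem 4.

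## 7. Discussion

Whether posterior odds can be converted into strong-sense FWER guarantees without losing the optimal rate depends on the number of effects relative to $\sqrt{n/\log\nu}$. Below that boundary they can, and the Doublethink family of priors suffices. Above it, the loss cannot be removed by heavier tails, non-local priors, hierarchical model priors or exact calibration. Grouping variables whose correlation exceeds a fixed cutoff does not help either, since in our examples no pair does.

The cost comes from requiring one prior to supply the test statistic for every hypothesis. Bayes factors built separately for each variable from its full-model $z$-score are $e$-values. Averaging them within a CTP (Vovk and Wang, 2021) recovers the Bonferroni rate, but the resulting procedure is in general not a posterior odds test under any single prior.

Several limitations remain. The lower bounds concern worst-case coefficients for the observed design, as strong-sense control does, and do not describe average performance. They use error control for groups of variables, and do not cover control of the individual hypotheses alone. We treat normal linear regression, and Theorem 3 assumes a known variance and a known bound $k$. Logarithmic gaps remain in Theorem 4(c). Finally, the constants are not optimized, so the results establish rates and should not be read as numerical verdicts on existing analyses.

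## Appendix A. Background theory

**Singular values.** Let an $n\times d$ matrix, $d\le n$, have independent $\mathcal N(0,1/n)$ entries. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $(\sqrt d+x)/\sqrt n$ of one (Davidson and Szarek, 2001, Theorem II.13).

Taking $d=\nu$ and $x=0.04\sqrt n$ shows that the design of Definition 5 is regular with probability tending to one. Next take $x^2=6k\log\nu$ and a union bound over the at most $\nu^{2k}$ column sets of size $\min(2k,\nu)$. Together with $\delta_k\le3$ for regular designs, this gives $\delta_k\le C\sqrt{k\log\nu/n}$ with probability tending to one.

**Inverse Wishart forms.** Let $V$ be a $d\times d$ Wishart matrix with identity scale and $m\ge d$ degrees of freedom. For fixed $u\ne0$, we have $\|u\|^2/(u^TV^{-1}u)\sim\chi^2_{m-d+1}$ (Muirhead, 1982, Theorem 3.2.12).

**Chi-squared densities.** For $m\ge2$, the $\chi^2_m$ density $f$ is unimodal and at most $m^{-1/2}$. For $m=2$ its maximum is $1/2$, and for $m\ge3$ Stirling's inequality bounds it by $\{4\pi(m-2)\}^{-1/2}$. Consequently, for a bounded interval $J$,

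$$\int\sup_{q\in J}f(x-q)\,dx=1+|J|\sup f\le1+|J|/\sqrt m.\tag{A1}$$

## Appendix B. Proof of Theorem 1

*Step 1. Hiding a shifted normal variable.* We use an approximate form of rejection sampling. Given $d$, define a law $\mathcal L_d$ for a pair $(I,Z)$, with $I\sim\mathrm{Bernoulli}(p)$. Given $I=1$, let $Z\sim\mathcal N(d,1)$. Given $I=0$, let $Z$ have density

$$\frac{\big(f_{\mathcal N}(x)-pf_{\mathcal N}(x-d)\big)_+}{1-p+\eta(d)} .$$

The marginal density of $Z$ is at most $\max\{f_{\mathcal N}(x),pf_{\mathcal N}(x-d)\}$. Its total variation distance from $\mathcal N(0,1)$ is therefore at most $\eta(d)$.

*Step 2. Constructing $r$ experiments.* For each $i$, define a law $Q_i$ of $(A_1,\dots,A_r,y)$ as follows.

1. Draw $A_i$ as in Definition 4. This determines $\beta^i$.
2. Independently for $l\ne i$ and $j\in W_l$, draw $(I_j,Z_j)\sim\mathcal L_{d_j}$, where $d_j=4u_j-4(\Sigma\beta^i)_j$. Set $A_l=\{j\in W_l:I_j=1\}$.
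3. Draw all other $Z_j$ independently from $\mathcal N(0,1)$. Independently draw $Z'\sim\mathcal N(0,\Sigma-I/16)$ and $\varepsilon'\sim\mathcal N(0,I_n)$.
4. Let $e^i$ agree with $\Sigma\beta^i$ at the hubs $a_l$, $l\ne i$, and vanish elsewhere. Set

$$t=\Sigma\beta^i-e^i+Z/4+Z',\qquad y=X\Sigma^{-1}t+(I-P)\varepsilon'.$$

Then $X^Ty=t$, as the notation requires.

*Step 3. Each experiment is close to a regression.* Condition on $A_i$ only. By Step 1, the law of $Z$ is within total variation distance $\sum_j\eta(d_j)$ of $\mathcal N(0,I_\nu)$. If $Z$ were exactly standard normal, $t$ would have law $\mathcal N(\Sigma\beta^i-e^i,\Sigma)$. This is within distance $\frac12\|\Sigma^{-1/2}e^i\|\le2\|e^i\|$ of $\mathcal N(\Sigma\beta^i,\Sigma)$. Hence the distance between the conditional law of $y$ and $\Pr_{\beta^i}$ is at most the sum of the first two terms of (3).

Consider the event

$$\mathcal E_i=\{\phi_{S_i}=0,\ \phi_{-a_i}=1,\ \|Py\|^2\in J\}.$$

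Suppose the indicator in (3) is zero. Under $\beta^i$, the true hypothesis $\omega_{S_i}$ is rejected with probability at most $\mathrm{FWER}(k)$, and $\omega_{-a_i}$ with probability at least $\mathrm{Power}(k,b)$. Therefore

$$Q_i(\mathcal E_i\mid A_i)\ge\mathrm{Power}(k,b)-\mathrm{FWER}(k)-\min(1,\Delta_i).\tag{B1}$$

This inequality is trivial when $\Delta_i\ge1$, so it holds for every $A_i$.

*Step 4. The rivals' statistics have the same law in every experiment.* Write $A=(A_1,\dots,A_r)$ and $U=\bigcup_lS_l$. Each $I_j$ is Bernoulli($p$) whatever the value of $d_j$, so $A$ has the same law under every $Q_i$.

Given $A$, the variables $Z_j$ for $j\in U$ are independent and normal with variance one. Their means are $d_j$ for $j\in\bigcup_{l\ne i}A_l$, and zero otherwise. Thus $t_U$ is conditionally normal with covariance $\Sigma_{UU}$. Its mean equals $u_j$ on $S_i$ by Definition 4, on the other hubs by the choice of $e^i$, and on the other $A_l$ by the choice of $d_j$. So

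$$t_U\mid A\ \sim\ \mathcal N(u_U,\Sigma_{UU})\qquad\text{under every }Q_i.$$

Write $\mathbb E_*$ for expectation under this common law of $(A,t_U)$.

*Step 5. At most one rival can rank first.* For $l\ne i$ we have $S_l\subseteq[\nu]\setminus\{a_i\}$. On $\mathcal E_i$ it follows that

$$F_{S_l}\le F_{-a_i}\le G<F_{S_i}\qquad\text{for all }l\ne i.$$

Let $\mathcal D_i$ be the set of triples $(A,t_U,x)$ for which $F_{S_i}(t_{S_i},x)>F_{S_l}(t_{S_l},x)$ for all $l\ne i$. These sets are disjoint, and $\mathcal E_i$ implies $(A,t_U,\|y\|^2)\in\mathcal D_i$.

Under $Q_i$, $\|y\|^2$ is the sum of $\|Py\|^2=t^T\Sigma^{-1}t$ and a $\chi^2_{n-\nu}$ variable independent of $(A,t)$. Let $f$ be the density of that variable. Conditioning on $(A,t)$, and using $\|Py\|^2\in J$ on $\mathcal E_i$, gives

$$Q_i(\mathcal E_i)\le\mathbb E_*\int\mathbb I\{(A,t_U,x)\in\mathcal D_i\}\,\sup_{q\in J}f(x-q)\,dx .$$

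By disjointness and (A1), $\sum_iQ_i(\mathcal E_i)\le1+|J|/\sqrt{n-\nu}$. Averaging (B1) over $A_i$ and $i$ proves (4).

If the data choose among $B$ rankings, replace $\mathcal D_i$ by its union over those rankings. Each triple then belongs to at most $B$ of the sets, which gives the extension in Remark 1. ∎

## Appendix C. Proof of Theorem 2

*Step 1. The bound at $b_1$, for any procedure.* Let $\bar Q$ be the equal mixture of the $\nu$ regressions with one coefficient equal to $b_1$ and the rest zero. The event that some $\omega_{-j}$ is rejected has probability at least $\mathrm{Power}(k,b_1)$ under $\bar Q$, and at most $\mathrm{FWER}(k)$ under $\beta=0$. The chi-squared divergence of $\bar Q$ from the grand null is

$$\nu^{-2}\sum_{j,l}e^{b_1^2\Sigma_{jl}}-1\le\nu^{-1}e^{b_1^2(1+\delta_1)}+e^{b_1^2\delta_1}-1 .$$

It tends to zero in probability by Appendix A, and hence so does the total variation distance.

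Splitting into subsequences, it remains to treat $b_2>b_1$. In that case $k\ge\sqrt{n/\log\nu}\to\infty$. The remaining steps use only $k\to\infty$ and $k\le\nu/\log\nu$.

*Step 2. Choosing the rivals.* Put $K=\nu/k$, which tends to infinity, and define

$$D=\log K,\qquad r=\lceil K^{1/4}\rceil,\qquad N=\lfloor\nu/r\rfloor-1,\qquad\ell=\frac{\sqrt D}2,\qquad u_0=\frac{D}{100\sqrt{\log\nu}} .$$

Note that $u_0^2\le D$. Fix $r$ disjoint blocks of columns, each with a hub $a_i$ and $N$ other columns, taking $a_1=1$. For a non-hub column $j$ of block $i$, let

$$g_j=\sqrt n\,x_j^Tx_{a_i}/\|x_{a_i}\|.$$

These are independent standard normal variables. Let $W_i$ consist of those $j$ in block $i$ with $\ell\le g_j\le2\ell$. Set $u_j=u_0g_j/\ell\in[u_0,2u_0]$ on the pools, and $u_j=0$ elsewhere.

Finally, let $p_0=\bar\Phi(\ell)-\bar\Phi(2\ell)=K^{-1/8+o(1)}$ and

$$p=\frac{k}{2Np_0}=K^{-5/8+o(1)}.$$

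Eventually $p\le K^{-1/2}$. By symmetry all the $\Delta_i$ have the same law, so we study $i=1$ and drop that index. In Steps 3 and 4, probabilities include the randomness of both $X$ and $A=A_1$.

*Step 3. The hub coefficient is large.* The size $|A|$ is binomial with mean $k/2$. With probability tending to one, $k/4\le|A|\le3k/4$, and so $|S|\le k$.

Let $\tilde X$ consist of the columns in $A$ projected orthogonally to $x_a$, so that

$$X_A=\tilde X+\frac{x_ag_A^T}{\sqrt n\|x_a\|}.$$

The mean vector $m=X\beta^1$ is the unique vector in the span of $X_S$ with $x_a^Tm=0$ and $X_A^Tm=u_A$. Hence $m=\tilde X(\tilde X^T\tilde X)^{-1}u_A$. Reading off the coefficient of $x_a$, and using $g_A=\ell u_A/u_0$, gives

$$\|m\|^2=u_A^T(\tilde X^T\tilde X)^{-1}u_A,\qquad\beta^1_a=-\frac{\ell\,\|m\|^2}{u_0\sqrt n\,\|x_a\|}.\tag{C1}$$

Given $x_a$, the $g_j$ and $A$, the matrix $n\tilde X^T\tilde X$ is Wishart with identity scale and $n-1$ degrees of freedom. By Appendix A,

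$$\|m\|^2=n\|u_A\|^2/Y,\qquad Y\sim\chi^2_{n-|A|}\text{ conditionally}.\tag{C2}$$

Since $k=o(n)$, both $Y/n$ and $\|x_a\|$ tend to one in probability. With probability tending to one, therefore,

$$\frac{u_0^2k}5\le\|m\|^2\le4u_0^2k,\qquad|\beta^1_a|\ge(1-o(1))\frac{\ell u_0k}{5\sqrt n}=\left(\frac65-o(1)\right)b_2.\tag{C3}$$

So the indicator in (3), with $b=b_2$, tends to zero in probability.

*Step 4. The other terms of (3) vanish.* Condition on block 1 and on $A$, and suppose (C3) holds. For $j$ outside block 1, $(\Sigma\beta^1)_j=x_j^Tm$ has law $\mathcal N(0,\|m\|^2/n)$. With probability tending to one, all these values are bounded in absolute value by

$$2\sqrt{\log\nu}\,\frac{\|m\|}{\sqrt n}\le4u_0\sqrt{\frac{k\log\nu}n}\le3u_0,$$

because $k\log\nu\le\nu\le n/2$. Every argument of $\eta$ in (3) then satisfies $|d|\le20u_0=D/(5\sqrt{\log\nu})$. As $\log(1/p)\ge D/2$ and $D\le\log\nu$, inequality (2) gives

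$$\eta(d)\le\bar\Phi(2\sqrt{\log\nu})\le\nu^{-2}\qquad\text{whenever }|d|\le20u_0.\tag{C4}$$

Thus the first term of (3) is at most $1/\nu$.

The sum of squares in the second term has conditional expectation at most $4ru_0^2k/n\le2rD/K$, which tends to zero.

For the third term, $\|u_A\|^2$ is unconditionally a sum of $N$ independent variables. Its mean is at most $2u_0^2k\le2\nu D/K=o(n)$, and its variance is at most $8u_0^4k\le8\nu D^2/K=o(n)$. Also $Y=n-k/2+O_p(\sqrt n)$. By (C2), $\|m\|^2$ is within $o_p(\sqrt n)$ of a deterministic number. Hence, for a deterministic $q_0$,

$$\|Py\|^2=\|m\|^2+2m^T\varepsilon+\|P\varepsilon\|^2=q_0+O_p(\sqrt n).$$

Take $J=[q_0-\sqrt{rn},\,q_0+\sqrt{rn}]$. Since $r\to\infty$, the third term of (3) tends to zero in mean.

*Step 5. Conclusion.* We have shown that $\mathbb E\min(1,\Delta_1)\to0$, including the expectation over $X$. By symmetry and Markov's inequality, the last term of (4) tends to zero in probability over $X$. The preceding term is at most $(1+2\sqrt{2r})/r\to0$. Neither depends on the procedure. Let $\epsilon(X)$ be their sum on regular designs, and one otherwise. ∎

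## Appendix D. Proof of Theorem 3

Let $S$ be the support of $\beta$, and write $\delta=\delta_k\le3$ and $\Lambda=\log(2\nu/\alpha)$. Since $\|x_j\|\le2$, the event $\|X^T\varepsilon\|_\infty^2\le8\Lambda$ has probability at least $1-\alpha$. We argue deterministically on this event. It implies $\|P_s\varepsilon\|^2\le128\Lambda|s|$ for every $s$. Dropping a common factor, we write $M_v=\sum_{s\subseteq v}w_s$ and $M=\sum_sw_s$.

*Step 1. The gain from adding variables.* Let $\hat\beta^s$ be the least squares estimate in model $s$, extended by zeros. For $T$ disjoint from $s$, put

$$\Gamma(T\mid s)=\|P_{s\cup T}y\|^2-\|P_sy\|^2,\qquad z(T\mid s)=X_T^T(y-X\hat\beta^s).$$

Then $\Gamma=z^T\{X_T^T(I-P_s)X_T\}^{-1}z$. The matrix in braces is a Schur complement in a principal submatrix of $\Sigma$, so its eigenvalues lie in $[1/16,4]$. Thus

$$\|z\|^2/4\le\Gamma\le16\|z\|^2,\qquad z=\beta_T+X_T^T\varepsilon+(\Sigma-I)_{T,\cdot}(\beta-\hat\beta^s).\tag{D1}$$

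*Step 2. Plausible models are small and accurate.* For $\lambda\ge0$, call $s$ *$\lambda$-plausible* if $w_s\ge w_S\,\nu^{-|s|}e^{-\lambda kL}$. Since $\sum_s\nu^{-|s|}\le e$, the other models have total weight at most

$$e^{1-\lambda kL}w_S.\tag{D2}$$

We have $\|P_sy\|^2-\|P_Sy\|^2=\Gamma(s\setminus S\mid S)-\Gamma(S\setminus s\mid s)$. The first term is at most $\|P_{s\cup S}\varepsilon\|^2\le128\Lambda(|s|+k)$. Substituting in (5), and using $1/2\le1-\xi\le1$, a plausible $s$ satisfies

$$(L-65\Lambda)|s|+\tfrac14\Gamma(S\setminus s\mid s)\le(\lambda+1)kL+64\Lambda k.$$

As $L\ge130\Lambda$, it follows that $|s|\le2(\lambda+2)k$ and $\Gamma(S\setminus s\mid s)\le4(\lambda+2)kL$.

Write $C(\lambda)$ for constants depending only on $\lambda$. The identity

$$X(\hat\beta^s-\beta)=P_{s\cup S}\varepsilon-(P_{s\cup S}-P_s)y$$

now gives $\|\hat\beta^s-\beta\|\le C(\lambda)\sqrt{kL}$. A bound of the same form holds for $s\cap S$, because $\|\beta_{S\setminus s}\|\le\|\hat\beta^s-\beta\|$ and

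$$X(\hat\beta^{s\cap S}-\beta)=P_{s\cap S}\varepsilon-(I-P_{s\cap S})X_{S\setminus s}\beta_{S\setminus s}.$$

For any positive integer $d$, splitting into blocks shows that a submatrix of $\Sigma-I$ with at most $dk$ rows and columns has norm at most $d\delta$. Let $s'$ be either $s$ or $s\cap S$, and let $T$ be disjoint from $s'$ with $|T|\le2(\lambda+2)k$. Then (D1) yields

$$\|z(T\mid s')-\beta_T\|\le\sqrt{8\Lambda|T|}+C(\lambda)\,\delta\sqrt{kL}.\tag{D3}$$

*Step 3. No true hypothesis is rejected.* Let $s$ be $0$-plausible, with $T=s\setminus S$ non-empty. Since $\beta_T=0$, (D1) and (D3) give a universal $C_1$ such that

$$\frac{w_s}{w_{s\cap S}}\le\exp\{-L|T|+128\Lambda|T|+C_1\delta^2kL\}\le e^{-2\Lambda|T|}e^{C_1\delta^2kL}.$$

Sum over the pairs $(s\cap S,T)$, using $(1+e^{-2\Lambda})^\nu-1\le1$, and add the remaining models by (D2). Since $w_S\le M_S$,

$$\frac{M-M_S}{M_S}\le e^{C_1\delta^2kL}+e<\tau .$$

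Every true $\omega_v$ has $v\supseteq S$, so $M_v\ge M_S$ and $\mathrm{PO}_v<\tau$.

*Step 4. Large effects are detected.* Take $\lambda=9C_1+1$. Since $2(1+\tau)\le10e^{9C_1kL}$ and $kL\ge130$, (D2) shows that the models which are not $\lambda$-plausible have total weight at most $M/\{2(1+\tau)\}$.

Suppose $|\beta_j|\ge C_2\sqrt L(1+\delta\sqrt k)$, and let $s$ be $\lambda$-plausible with $j\notin s$. For a sufficiently large universal $C_2$, (D3) gives $|z(\{j\}\mid s)|\ge|\beta_j|/2$, and then (D1) gives

$$\frac{w_{s\cup\{j\}}}{w_s}\ge\exp(\beta_j^2/64-L)\ge2(1+\tau).$$

These models therefore also have total weight at most $M/\{2(1+\tau)\}$. Hence $M_{-j}\le M/(1+\tau)$, which says that $\mathrm{PO}_{-j}\ge\tau$. ∎

## Appendix E. Proof of Theorem 5

*Step 1. Linking three data sets.* Fix a regular $X$. Use the hub $a=1$, pool $W_1$, vector $u$ and probability $p$ of Appendix C. For $j\in W_1$ draw $(I_j,Z_j)\sim\mathcal L_{4u_j}$ independently, and let $A=\{j:I_j=1\}$. Draw the other $Z_j$ and $Z'$ as in Appendix B, and set $t^0=Z/4+Z'$. By (C4), the law of $t^0$ is within total variation distance $1/\nu$ of the law of $t$ under the grand null.

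Given $A$, we have $t^0_A\sim\mathcal N(u_A,\Sigma_{AA})$. This is the law of $t_A$ under the vector $\beta'$ supported on $A$ with $\beta'_A=\Sigma_{AA}^{-1}u_A$. Draw $t^1$ from $\Pr_{\beta'}$ conditional on $t^1_A=t^0_A$. Given $A$, $t^1$ then has exactly the law of $t$ under $\beta'$.

In particular, given $A$, $t^1_a\sim\mathcal N(\Sigma_{aA}\beta'_A,\Sigma_{aa})$. This is the law of $t_a$ under $\beta''=(b,0,\dots,0)^T$, where $b=\Sigma_{aA}\beta'_A/\Sigma_{aa}$. Draw $t^2$ from $\Pr_{\beta''}$ conditional on $t^2_a=t^1_a$. Given $A$, $t^2$ has exactly the law of $t$ under $\beta''$.

*Step 2. The size of $b$.* In the notation of Appendix C, $\Sigma_{AA}=\tilde X^T\tilde X+g_Ag_A^T/n$ and $\Sigma_{aA}=\|x_a\|g_A^T/\sqrt n$. The Sherman–Morrison formula and (C1) give

$$b=\frac{|\beta^1_a|}{1+\ell^2\|m\|^2/(u_0^2n)} .$$

Under (C3) the denominator is at most $1+Dk/n=1+o(1)$. Hence

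$$\epsilon'(X):=1/\nu+\Pr(|A|>k\text{ or }b<b_2\mid X)$$

tends to zero in probability. Set $\epsilon'(X)=1$ on irregular designs.

*Step 3. Chaining the posterior odds.* With known variance, we may drop a common factor and write $M_v(t)=\int_{\omega_v}\exp(\beta^Tt-\beta^T\Sigma\beta/2)\,d\Pi(\beta)$. This depends only on $t_v$, and $M_\emptyset$ is constant.

With probability at least $1-3\,\mathrm{FWER}(k)-\epsilon'(X)$, we have $b\ge b_2$ and the test retains $\omega_\emptyset$ at $t^0$, $\omega_A$ at $t^1$, and $\omega_{\{a\}}$ at $t^2$. On that event,

$$
\begin{aligned}
M(t^2)&<(1+\tau)M_{\{a\}}(t^2)=(1+\tau)M_{\{a\}}(t^1)\le(1+\tau)M(t^1),\\
M(t^1)&<(1+\tau)M_A(t^1)=(1+\tau)M_A(t^0)\le(1+\tau)M(t^0),\\
M(t^0)&<(1+\tau)M_\emptyset .
\end{aligned}
$$

So $\mathrm{PO}_v(t^2)\le\mathrm{PO}_\emptyset(t^2)<(1+\tau)^3$ for every $v$. If the probability bound is positive, it also holds conditionally on some value of $A$ with $b\ge b_2$, and that value supplies the required effect. Otherwise there is nothing to prove. ∎
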